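\documentclass[pra,aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}

\begin{document}

\title{Stochastic trace estimation with cubic variance decay for sums of matrices with known eigenbases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let an $n\times n$ Hermitian matrix $A$ be a sum of $b$ terms, each diagonal in a known but arbitrary orthonormal basis. We prove that there is an unbiased estimator of its trace, using $k\ge2$ non-adaptive queries $x^\dagger Ax$, whose variance is $\mathcal{O}(b^2\log^4(k)/k^3)$ times the sum of the squared eigenvalues of the terms. Independent probes give the rate $1/k$. The bound does not depend on $n$, and the estimator uses $4\log_2n+\mathcal{O}(1)$ random bits in expectation. On average over independent standard Gaussian eigenvalues the logarithm can be removed. When $37\le b\le k$ and $n$ exceeds a constant multiple of $k^2/b$, we use mutually unbiased bases to construct instances on which no algorithm beats the order $b^2/k^3$, even with adaptive matrix-vector products. As an application, $N$ unit vectors whose Gram matrix has norm at most $b$ can be mapped linearly to dimension $\mathcal{O}((b/\epsilon)^{2/3}\log^2(2N))$ with their squared lengths preserved to within $\epsilon$, and the exponent $2/3$ is optimal. The upper bounds are existence results, with no claim about running time.
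\end{abstract}

\maketitle

\section{Introduction}

Traces of implicitly given matrices are needed in statistics, lattice field theory and machine learning. They are usually estimated by averaging $x^\dagger Ax$ over $k$ random probing vectors \cite{hutchinson}, and estimators are compared by their variance and by the number of random bits they consume \cite{avron}. Fitzsimons, Osborne, Roberts and Fitzsimons \cite{source} showed that a probe drawn from a complete set of mutually unbiased bases (MUBs) has variance at most $\|A\|_F^2$ and costs about $2\log_2n$ bits. For unrestricted $A$ in large dimension, quadratic-form queries cannot improve on the resulting rate $1/k$ \cite{wimmer}. With full matrix-vector products, Hutch++ attains variance $\mathcal{O}(\Tr(A)^2/k^2)$ for positive semi-definite $A$ \cite{hutchpp}.

Hutchinson's probes and MUBs probes owe part of their accuracy to a cancellation: a vector whose coefficients in some basis all have modulus one gives the exact trace of every matrix diagonal in that basis. Graph colouring methods obtain a similar cancellation for a known sparsity pattern \cite{probing}. This raises the question of how much cancellation is available when the bases are dictated by the problem. Any two bases admit a common vector of this kind \cite{korzekwa,idel}. For $b$ general bases, the bounds known to us are of two types. Exact cancellation is possible with $\sqrt{bn}$ vectors, by the rank bound of Barvinok and Pataki \cite{barvinok,pataki}. Cancellation to accuracy $\epsilon$ is possible with about $\epsilon^{-2}$ vectors, up to a logarithm, by the Johnson--Lindenstrauss lemma \cite{jl}. For arbitrary point sets the factor $\epsilon^{-2}$ is necessary \cite{larsen}, and the worst-case dimension has recently been determined throughout the parameter range \cite{jain}.

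In this work we determine the rate for $b$ arbitrary bases. The squared error decays as $b^2/k^3$, independently of the dimension, so that about $(b/\epsilon)^{2/3}$ vectors achieve accuracy $\epsilon$. Our upper and lower bounds agree up to a constant in the average case and up to a factor $\log^4k$ in the worst case. The lower bound assumes $37\le b\le k$ and $n\ge Ck^2/b$. The construction follows the iterated rounding of Beck and Fiala \cite{beck}, in the variance-preserving form developed by Bansal and Garg \cite{bansalgarg,bansal}, and moves within faces of the semi-definite cone as in \cite{barvinok,pataki}. What drives the cubic rate is that a batch of $k$ probes in a $d$ dimensional subspace can satisfy of order $kd$ constraints, while the matrices of interest have only that many degrees of freedom there above the scale $b/k$.

Section \ref{sec:mubs} sets up the problem and collects facts about bases. Section \ref{sec:est} describes the estimator, compares it with existing ones, and proves the upper and lower bounds. Section \ref{sec:jl} gives the application to dimension reduction.

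\section{Arbitrary and Mutually Unbiased Bases}\label{sec:mubs}

Hermitian matrices carry the real inner product $\Tr(AB)$, with norm $\|\cdot\|_F$. The letter $C$ denotes an absolute constant, which may change between statements. Throughout, $u_1,\dots,u_N\in\C^n$ are known unit vectors satisfying
\begin{equation}\label{eq:bessel}
\sum_{i=1}^N u_iu_i^\dagger\preceq bI .
\end{equation}
Equivalently, their Gram matrix has norm at most $b$. In particular $b\ge1$. For $c\in\R^N$ write
\[
A(c)=\sum_{i=1}^N c_i\,u_iu_i^\dagger .
\]
The main example is the union of $b$ orthonormal bases. Then $N=bn$, and $A(c)$ is a sum of $b$ terms, one diagonal in each basis, whose eigenvalues are the entries of $c$. The matrix with entries $|u_i^\dagger u_j|^2$ has row sums at most $b$, so
\begin{equation}\label{eq:frob}
\|A(c)\|_F^2\le b\|c\|^2 .
\end{equation}
The following observation is the source of the exponent.

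\begin{lemma}\label{lem:sing}
Let $K$ be an $n\times n$ matrix, and let $s_1\ge s_2\ge\cdots$ be the singular values of the linear map $c\mapsto K^\dagger A(c)K$, extended by zeros. For every integer $p\ge1$,
\[
s_p\le \frac{b\|K\|_F^2}{p},\qquad \sum_{i\ge p}s_i^2\le\frac{b^2\|K\|_F^4}{p}.
\]
\end{lemma}

\begin{proof}
The map is a sum of $N$ maps of rank at most one, with norms $\|K^\dagger u_i\|^2$. The triangle inequality for the nuclear norm and Eq.~\eqref{eq:bessel} give $\sum_is_i\le b\|K\|_F^2$. Now use $ps_p\le\sum_is_i$ and $\sum_{i\ge p}s_i^2\le s_p\sum_is_i$.
\end{proof}

Mutually unbiased bases will supply the lower bound. Let $d$ be an odd prime and $\omega=e^{2\pi i/d}$. For $a\in\mathbb{Z}_d$ let $B_a$ consist of the vectors $d^{-1/2}(\omega^{ax^2+yx})_{x\in\mathbb{Z}_d}$, with $y\in\mathbb{Z}_d$. Together with the standard basis these form $d+1$ mutually unbiased bases \cite{wootters}. The variance formula of \cite{source}, which is their $2$-design property \cite{klappenecker}, states that for every Hermitian $H$,
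\begin{equation}\label{eq:mub}
\sum_\psi(\psi^\dagger H\psi)^2=\|H\|_F^2+\Tr(H)^2,
\end{equation}
where $\psi$ runs over all $d(d+1)$ basis vectors.

\section{Trace Estimators}\label{sec:est}

A \emph{$k$-probe estimator} draws vectors $x_1,\dots,x_k$ from a joint distribution which does not depend on $A$, and returns
\[
\sum_{j=1}^k x_j^\dagger Ax_j=\Tr(AX),\qquad X=\sum_{j=1}^k x_jx_j^\dagger .
\]
Zero probes are allowed, so this is the same as a random positive semi-definite matrix $X$ of rank at most $k$. The estimator is unbiased if $\E X=I$. For real symmetric $A$, a complex query can be replaced by two real ones. We compare three strategies.
\begin{itemize}
\item \textbf{Gaussian estimator:} The probes are independent complex Gaussian vectors with covariance $I/k$.
\item \textbf{MUBs estimator:} For $n$ a prime power, the probes are independent samples from a complete set of MUBs, scaled by $\sqrt{n/k}$.
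\item \textbf{Balanced estimator:} Start with the remainder $R=I$. In each round, replace $R$ by $TT^\dagger+R'$, where the columns of $T$ are a batch of probes and $0\preceq R'\preceq R$. The replacement has mean zero and is exact on a chosen space of matrices. Stop when the remainder is zero.
\end{itemize}
The third strategy is the new one, and its distribution depends on the vectors $u_i$. Our results about it are as follows, and are summarised in Table \ref{tab}.

\begin{theorem}[Worst case]\label{thm:worst}
Assume Eq.~\eqref{eq:bessel}. For every $k\ge2$ there is an unbiased $k$-probe estimator such that, for all $c\in\R^N$ and all Hermitian $A$,
\[
\Var\Tr(A(c)X)\le C\,\frac{b^2\log^4k}{k^3}\,\|c\|^2,\qquad
\Var\Tr(AX)\le C\,\frac{\log k}{k}\,\|A\|_F^2 .
\]
It has at most $3n^4$ outcomes, and can be sampled with $4\log_2n+\mathcal{O}(1)$ fair bits in expectation.
\end{theorem}

Since standard deviations obey the triangle inequality, a matrix $A(c)+B$ pays the slow rate only on its unstructured part $B$.

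\begin{theorem}[Average case]\label{thm:avg}
Assume Eq.~\eqref{eq:bessel}. For every $k\ge2$ there is an unbiased $k$-probe estimator with
\[
\frac1N\sum_{i=1}^N\E\,(u_i^\dagger Xu_i-1)^2\le C\,\frac{b^2}{k^3}.
\]
Equivalently, its mean squared error on $A(c)$, for standard Gaussian $c$, is at most $CNb^2/k^3$.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Let $37\le b\le k$ be integers and let $n\ge Ck^2/b$. There are $b$ orthonormal bases of $\C^n$, with vectors $u_1,\dots,u_N$, such that every Hermitian $X$ of rank at most $2k$ satisfies
\begin{equation}\label{eq:lower}
\frac1N\sum_{i=1}^N(u_i^\dagger Xu_i-1)^2\ge\frac{b^2}{Ck^3}.
\end{equation}
For these bases, any randomised algorithm which estimates $\Tr A(c)$ from $k$ adaptive products $x\mapsto A(c)x$ has mean squared error at least $Nb^2/(Ck^3)$ for standard Gaussian $c$. In particular, its mean squared error is at least $b^2\|c\|^2/(Ck^3)$ for some $c\ne0$.
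\end{theorem}

The upper limit on $b$ and the lower limit on $n$ are both needed, up to constants. Gaussian probes make the expectation of the left side of Eq.~\eqref{eq:lower} equal to $1/k$, and for $bn\le k^2$ it can be made zero \cite{barvinok,pataki}. We do not know whether the logarithms in Theorem \ref{thm:worst} are necessary, or whether Theorem \ref{thm:lower} holds for $3\le b\le36$.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Estimator & $V$ for general $A$ & $V^{\rm worst}$ for $A(c)$, $\|c\|=1$ & Random bits\\
\hline
Gaussian & $\|A\|_F^2/k$ & $b/k$ & $\infty$ for exact\\
MUBs \cite{source} & $\|A\|_F^2/k$ & $b/k$ & $\approx 2k\log_2n$\\
Balanced & $C\|A\|_F^2\log(k)/k$ & $Cb^2\log^4(k)/k^3$ & $4\log_2n+\mathcal{O}(1)$, expected\\
\hline
Lower bound & & $b^2/(Ck^3)$ & \\
\hline
\end{tabular}
\caption{Upper bounds on the variance $V$ with $k$ probes, and the total randomness used. The last row holds for all estimators, on the instances of Theorem \ref{thm:lower}. The first two estimators have variance of order $1/k$ already for $A=u_1u_1^\dagger$, when $n\ge2$.}\label{tab}
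\end{table}

\subsection{Analysis of a single round}

A batch will have $2\ell$ probes, where $\ell\ge1$ is an integer. We first show that any large space of admissible perturbations contains a random perturbation which is spread evenly over the batch. This is a matrix analogue of the sub-isotropic directions of \cite{bansalgarg}.

\begin{lemma}\label{lem:dir}
Let $W\subseteq\C^n$ have dimension $d\ge1$. Let $\mathcal{S}$ be a complex space of $n\times2\ell$ matrices with columns in $W$, with $\dim\mathcal{S}\ge\ell d$. There is a finitely supported random $Z\in\mathcal{S}$ with $\|Z\|_F=1$, distributed as $iZ$, such that $G=\E ZZ^\dagger$ satisfies
\begin{equation}\label{eq:dir}
\E\,|\Tr(M^\dagger Z)|^2\le\frac1\ell\Tr(M^\dagger GM)
\end{equation}
for every $n\times2\ell$ matrix $M$.
\end{lemma}

\begin{proof}
Regard $\mathcal{S}$ as a subspace of $W\otimes\C^{2\ell}$, and write $Y_1$ for the partial trace of an operator $Y$ over the second factor. We claim that some density matrix $\Gamma$ supported on $\mathcal{S}$ satisfies $\Gamma\preceq\ell^{-1}\Gamma_1\otimes I$. By the minimax theorem it suffices to find, for each density matrix $Y$ on $W\otimes\C^{2\ell}$, a density matrix $\Gamma$ on $\mathcal{S}$ with
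\[
\Tr\big[Y(\ell^{-1}\Gamma_1\otimes I-\Gamma)\big]=\Tr\big[\Gamma(\ell^{-1}Y_1\otimes I-Y)\big]\ge0 .
\]
If there is none, then $Y-\ell^{-1}Y_1\otimes I$ is positive definite on $\mathcal{S}$. It remains so when $Y_1$ is replaced by $H=Y_1+\eta I$ for small $\eta>0$. Hence the positive semi-definite matrix $(H^{-1/2}\otimes I)Y(H^{-1/2}\otimes I)$ has at least $\ell d$ eigenvalues greater than $1/\ell$. Its trace is $\Tr(H^{-1}Y_1)<d$, a contradiction.

Choose a unit eigenvector of $\Gamma$ with probability equal to its eigenvalue, and multiply it by a uniform fourth root of unity to obtain $Z$. Then $G=\Gamma_1$, and the claim is Eq.~\eqref{eq:dir} for $M$ with columns in $W$. Projecting the columns of a general $M$ onto $W$ changes neither side.
\end{proof}

A \emph{state} is a pair $(T,R)$, where $T$ is $n\times2\ell$ and $R\succeq0$. For Hermitian $A$ define
\[
\Psi_A(T,R)=\frac1\ell\Tr\big[ARA\,(2TT^\dagger+R)\big]\ge0 .
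\]
This will bound the variance still to be incurred. In the next lemma, $F$ is a part of the remainder which is left untouched.

\begin{lemma}\label{lem:round}
Let $(T_*,R_*)$ be a state, let $0\preceq F\preceq R_*$, and let $r\ge1$ be an integer. Let $\cL$ be a real space of Hermitian matrices with $\dim\cL<\ell r$. There is a finitely supported random state $(T,R)$ with the following properties, where $D=TT^\dagger+R-T_*T_*^\dagger-R_*$.
\begin{enumerate}
\item[(a)] The columns of $T-T_*$ lie in the range of $R_*-F$. Moreover $F\preceq R\preceq R_*$, and $D$ is orthogonal to $\cL$ and to $I$.
\item[(b)] $\rank(R-F)<r$.
\item[(c)] $\E D=0$, and $\E\big[\Tr(AD)^2+\Psi_A(T,R)\big]\le\Psi_A(T_*,R_*)$ for all Hermitian $A$.
\item[(d)] If $T_*=0$, then for any prescribed finite set of pairs $(u,\theta)\in\C^n\times\R$ with $\theta u^\dagger R_*u<\ell$,
\[
\E\Big[e^{\theta\|T^\dagger u\|^2}(1-\theta u^\dagger Ru/\ell)^{-\ell}\Big]\le(1-\theta u^\dagger R_*u/\ell)^{-\ell}.
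\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal{K}$ be the set of states satisfying (a). It contains $(T_*,R_*)$, and it is compact because $\Tr D=0$ bounds $\|T\|_F$. Let $\mathcal{K}_0$ be the closed subset on which (b) also holds.

\emph{A local move.} Take a state in $\mathcal{K}\setminus\mathcal{K}_0$, and let $W$ be the range of $R-F$, of dimension $d\ge r$. Let $\mathcal{S}$ consist of the matrices $Z$ with columns in $W$ such that $\Tr((BT)^\dagger Z)=0$ for all $B\in\cL+\R I$. These are at most $\ell r$ complex linear conditions, so $\dim\mathcal{S}\ge2\ell d-\ell r\ge\ell d$. With $Z$ and $G$ from Lemma \ref{lem:dir}, consider the move
\[
(T,R)\longmapsto(T+\varepsilon Z,\;R-\varepsilon^2ZZ^\dagger).
\]
It changes $D$ by exactly $\varepsilon(TZ^\dagger+ZT^\dagger)$, and it stays in $\mathcal{K}$ for small $\varepsilon$. By the symmetry of $Z$, the expected change of a smooth function $\Phi$ has the form $\varepsilon^2\dot\Phi+o(\varepsilon^2)$. Invariance under multiplication by $i$ and Eq.~\eqref{eq:dir} give
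\begin{equation}\label{eq:real}
\E\,\big(2\,\mathrm{Re}\Tr(M^\dagger Z)\big)^2\le\frac2\ell\Tr(M^\dagger GM).
\end{equation}

\emph{Three types of function with $\dot\Phi\le0$.} First, every linear function of $D$ has $\dot\Phi=0$.

Second, let $\Phi=\Tr(AD)^2+\Psi_A$. By Eq.~\eqref{eq:real} with $M=AT$, the first term contributes at most $(2/\ell)\Tr(AGA\,TT^\dagger)$. This is cancelled by
\[
\dot\Psi_A=\frac1\ell\Big(-\Tr\big[AGA(2TT^\dagger+R)\big]+\Tr[ARAG]\Big)=-\frac2\ell\Tr(AGA\,TT^\dagger).
\]

Third, for a pair $(u,\theta)$ as in (d), put $a=\|T^\dagger u\|^2$, $m=u^\dagger Ru$, $t=\theta/(1-\theta m/\ell)$ and
\[
\Phi=(1-\theta m/\ell)^{-\ell}e^{ta}.
\]
Then $\partial_a\Phi=t\Phi$, $\partial_a^2\Phi=t^2\Phi$ and $\partial_m\Phi=(t+at^2/\ell)\Phi$. Equation \eqref{eq:real} with $M=uu^\dagger T$ gives
\[
\dot\Phi\le u^\dagger Gu\,\Big(\partial_a\Phi-\partial_m\Phi+\frac a\ell\,\partial_a^2\Phi\Big)=0 .
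\]

\emph{Minimisation and separation.} Let $\Phi$ be any non-negative combination of functions of these three types, and let $\eta>0$. The move lowers the expectation of $\Tr R$ by $\varepsilon^2$. Hence a minimiser of $\Phi+\eta\Tr R$ on $\mathcal{K}$ must lie in $\mathcal{K}_0$. Letting $\eta\to0$, we obtain
\begin{equation}\label{eq:min}
\min_{\mathcal{K}_0}\Phi\le\Phi(T_*,R_*).
\end{equation}

Now assign to each state the matrix $D$, the quadratic form $A\mapsto\Tr(AD)^2+\Psi_A(T,R)-\Psi_A(T_*,R_*)$, and the finitely many numbers $\Phi(T,R)-\Phi(T_*,R_*)$ for $\Phi$ of the third type. The convex hull of the image of $\mathcal{K}_0$ is a compact subset of a finite dimensional space. Consider the closed convex cone on which the matrix is zero, the form is negative semi-definite and the numbers are non-positive. If the hull missed this cone, strict separation would give a combination $\Phi$ violating Eq.~\eqref{eq:min}. So some finite convex combination of states in $\mathcal{K}_0$ is mapped into the cone. This proves (a), (b) and (c). It also proves (d), because $t\ge\theta$ for either sign of $\theta$.
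\end{proof}

A \emph{round} is an application of Lemma \ref{lem:round} with $T_*=0$, $F=0$ and $R_*$ the current remainder. Starting from $R_0=I$, round $j$ produces probes $T_j$, a remainder $R_{j+1}\preceq R_j$ and an increment $D_j$. Its parameters may depend on the earlier outcomes. A round with $r=1$ and $\cL=\{0\}$ leaves remainder zero, and once this happens,
\[
X=\sum_jT_jT_j^\dagger=I+\sum_jD_j .
\]
The increments have conditional mean zero, so the estimator is unbiased and their variances add. If $P$ projects onto the range of $R_j$, then $D_j=PD_jP$. For $B\in\cL$ we therefore have $\Tr(AD_j)=\Tr((PAP-B)D_j)$. Part (c) and $R_j\preceq I$ give
\begin{equation}\label{eq:cost}
\E\big[\Tr(AD_j)^2\,\big|\,\text{earlier rounds}\big]\le\frac1\ell\min_{B\in\cL}\|PAP-B\|_F^2 .
\end{equation}
This already yields a bound for an arbitrary class of matrices.

\begin{proposition}\label{prop}
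Let $\mathcal{A}$ be a set of Hermitian matrices. Suppose that for each orthogonal projector $P$ there is a real space of Hermitian matrices, of dimension at most $\ell\rank(P)/2$, within Frobenius distance $w$ of $PAP$ for every $A\in\mathcal{A}$. Let $J=\lfloor\log_2n\rfloor+1$. Then some unbiased estimator with $2\ell J$ probes has variance at most $Jw^2/\ell$ on all of $\mathcal{A}$.
\end{proposition}

\begin{proof}
When the remainder has rank $d$, use the given space and $r=\lfloor d/2\rfloor+1$. The rank at least halves in each round, so it is zero after $J$ rounds. Sum Eq.~\eqref{eq:cost}.
\end{proof}

For $\mathcal{A}=\{A(c):\|c\|\le1\}$, Lemma \ref{lem:sing} allows $w=2b/\ell$. The variance is then $\mathcal{O}(b^2J^4/k^3)$, where $k=2\ell J$. The next two subsections remove the dependence on $n$. In both we may assume that $k$ exceeds any fixed constant. Indeed, one round with $\ell=r=1$ uses two probes and has variance at most $\|A\|_F^2$, which suffices for bounded $k$ by Eq.~\eqref{eq:frob}.

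\subsection{Analysis of the average case}

We prove Theorem \ref{thm:avg} by using batches of decreasing size. Choose $L\ge1$ with $2^{L+2}\le k<2^{L+3}$. For $0\le j\le L$ put $\ell_j=2^{L-j}$, so that there are fewer than $k$ probes in total. For $0\le j<L$ put
\[
d_{j+1}=N\,2^{-L}8^{-j},\qquad r_j=\lfloor d_{j+1}\rfloor+1 .
\]
Round $j$ uses $\ell_j$ and $r_j$, so $\rank R_{j+1}\le d_{j+1}$. Call $\sum_i\E(u_i^\dagger D_ju_i)^2$ the cost of round $j$.

Since $\ell_0r_0>N$, round $0$ can be made exact on all the matrices $u_iu_i^\dagger$. Its cost is zero.

For $1\le j<L$, let $P$ project onto the range of $R_j$. Let $\cL$ be spanned by the leading $\ell_jr_j-1$ left singular vectors of $c\mapsto PA(c)P$, or let it be the whole image if that is smaller. We have $r_j\ge d_j/8$. By Eq.~\eqref{eq:cost} and Lemma \ref{lem:sing}, the cost is at most
\[
\frac1{\ell_j}\cdot\frac{b^2d_j^2}{\ell_jr_j}\le\frac{8b^2d_j}{\ell_j^2}=64\,b^2N\,8^{-L}\,2^{-j}.
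\]

The last round has $\ell_L=r_L=1$ and $\cL=\{0\}$. With $P$ projecting onto the range of $R_L$, its cost is at most
\[
\sum_i\|Pu_i\|^4\le bd_L\le4b^2N8^{-L}.
\]
The total cost is at most $68\,b^2N8^{-L}\le CNb^2/k^3$. Finally, the error on $A(c)$ is $\sum_ic_i(u_i^\dagger Xu_i-1)$, which gives the statement for Gaussian $c$. \qed

\subsection{Analysis of the worst case}

We now prove Theorem \ref{thm:worst}. We first treat a fixed distribution of inputs and then apply the minimax theorem. Let $Q\succeq0$ be a real $N\times N$ matrix of trace one, with eigenvalues $q_1\ge q_2\ge\cdots$ extended by zeros. With $e_a$ the standard basis of $\R^N$, put
\[
A_a=A(Q^{1/2}e_a),\qquad \rho=\sum_aA_a^2,\qquad \mathcal{E}_Q(D)=\sum_a\Tr(A_aD)^2 .
\]
Note that $\mathcal{E}_Q(D)$ is linear in $Q$, and that $\Tr\rho\le b$ by Eq.~\eqref{eq:frob}. Instead of halving the rank of the remainder, each batch will now halve $\Tr(\rho R)$.

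\begin{lemma}\label{lem:sweep}
Let $\ell$ be a positive multiple of $8$, and let $0\preceq R\preceq I$. There is a finitely supported random state $(T,R')$, with $R'\preceq R$ and $\|T\|_F^2\le n$, such that $D=TT^\dagger+R'-R$ has mean zero and
\begin{align}
\Tr(\rho R')&\le\tfrac12\Tr(\rho R),\label{eq:s1}\\
\E\big[\Tr(AD)^2+\ell^{-1}\Tr(AR'AR')\big]&\le\ell^{-1}\Tr(ARAR)\quad\text{for all Hermitian }A,\label{eq:s2}\\
\E\,\mathcal{E}_Q(D)&\le1024\,b^2/\ell^3.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
We use twice the fact that a non-increasing non-negative sequence satisfies
\begin{equation}\label{eq:cond}
\sum_{j\ge0}2^jp\,y_{2^jp}\le2\sum_iy_i
\end{equation}
for every integer $p\ge1$. To see this, compare the $j$th term with the sum of $y_i$ over $2^{j-1}p<i\le2^jp$.

Order an orthonormal eigenbasis of $R^{1/2}\rho R^{1/2}$ by its eigenvalues $\mu_1\ge\mu_2\ge\cdots$. For $j\ge0$ with $2^j\le n$, let $\Pi_j$ project onto the eigenvectors with indices in $[2^j,2^{j+1})$, and let $P_j=\Pi_0+\dots+\Pi_j$. Put $p_j=2^j\ell/8$ and $r_j=\lfloor2^j/4\rfloor+1$, so that $2p_j<\ell r_j$.

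\emph{The constraints.} Consider the map $\Lambda_j(c)=P_jR^{1/2}A(c)R^{1/2}P_j$. Obtain $\Lambda_j'$ and $Q_j'$ from $\Lambda_j$ and $Q$ by setting their $p_j-1$ largest singular values to zero. Let $\cL_j$ be the image of
\[
\Lambda_jQ^{1/2}-\Lambda_j'(Q_j')^{1/2},
\]
which has dimension at most $2p_j-2<\ell r_j$. Put $E_{ja}=\Lambda_j'((Q_j')^{1/2}e_a)$. Since $\|R^{1/2}P_j\|_F^2\le2^{j+1}=16p_j/\ell$, Lemma \ref{lem:sing} gives
\begin{equation}\label{eq:resid}
\sum_a\|E_{ja}\|_F^2\le(16b/\ell)^2\,p_j\,q_{p_j}.
\end{equation}

\emph{The construction.} Start from the state $(\tilde T,\tilde R)=(0,I)$. For $j=0,1,\dots$ in turn, apply Lemma \ref{lem:round} to the current state, with $F=\tilde R-\Pi_j$, $r=r_j$ and $\cL=\cL_j$. All of these steps use the same $2\ell$ columns. Step $j$ changes only the $j$th diagonal block of $\tilde R$, which equals $\Pi_j$ beforehand, so the choice of $F$ is valid. At the end set $T=R^{1/2}\tilde T$ and $R'=R^{1/2}\tilde RR^{1/2}$.

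Let $\tilde D_j$ be the increment of step $j$. These increments are traceless and have conditional mean zero, and $D=\sum_jR^{1/2}\tilde D_jR^{1/2}$. Thus $\E D=0$ and $\|T\|_F^2\le\|\tilde T\|_F^2\le n$.

\emph{The three bounds.} The final $j$th block of $\tilde R$ has norm at most one and rank at most $2^j/4$. Hence $\Tr(\rho R')\le\frac14\sum_j2^j\mu_{2^j}$, and Eq.~\eqref{eq:cond} gives Eq.~\eqref{eq:s1}.

For Eq.~\eqref{eq:s2}, sum Lemma \ref{lem:round}(c) over the steps for the matrix $R^{1/2}AR^{1/2}$. Then discard the non-negative term containing $\tilde T$ in the final value of $\Psi$.

After step $j$ the columns of $\tilde T$ lie in the range of $P_j$, so $\tilde D_j=P_j\tilde D_jP_j$. Since $\tilde D_j$ is also orthogonal to $\cL_j$,
\[
\Tr(A_aR^{1/2}\tilde D_jR^{1/2})=\Tr(E_{ja}\tilde D_j).
\]
The matrices $E_{ja}$ are deterministic, and before every step we have $\tilde R\preceq I$ and $\E(\tilde T\tilde T^\dagger+\tilde R)=I$. Lemma \ref{lem:round}(c) therefore gives
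\[
\E\,\Tr(E_{ja}\tilde D_j)^2\le\frac1\ell\,\E\Tr\big[E_{ja}^2(2\tilde T\tilde T^\dagger+\tilde R)\big]\le\frac2\ell\|E_{ja}\|_F^2 .
\]
Summing over $a$ and $j$, and using Eqs.~\eqref{eq:resid} and \eqref{eq:cond}, proves Eq.~\eqref{eq:s3}.
\end{proof}

Let $J=\lceil2\log_2k\rceil$ and $\ell=8\lfloor k/(16(J+1))\rfloor$. For $k$ above an absolute constant, $\ell\ge k/(C\log k)$. Starting from $R=I$, apply Lemma \ref{lem:sweep} $J$ times, and finish with one round having $r=1$ and $\cL=\{0\}$. This uses $2\ell(J+1)\le k$ probes.

By Eq.~\eqref{eq:s1}, the remainder entering the last round satisfies $\Tr(\rho R)\le b/k^2$. That round contributes at most
\[
\frac1\ell\sum_a\Tr(A_aRA_aR)\le\frac{\Tr(\rho R)}{\ell}\le\frac{b^2}{\ell^3}
\]
to $\E\,\mathcal{E}_Q$. Adding Eq.~\eqref{eq:s3} over the batches, and telescoping Eq.~\eqref{eq:s2}, we obtain
\begin{equation}\label{eq:final}
\E\,\mathcal{E}_Q(X-I)\le(1024J+1)\frac{b^2}{\ell^3},\qquad
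\Var\Tr(AX)\le\frac{\|A\|_F^2}{\ell}.
\end{equation}

It remains to remove the dependence on $Q$. All of these estimators take values in the compact set of positive semi-definite $X$ with $\rank X\le k$ and $\Tr X\le nk$. Consider the laws on this set which have mean $I$ and satisfy the second bound in Eq.~\eqref{eq:final}. Their covariances form a compact convex set, and $\E\,\mathcal{E}_Q(X-I)$ is bilinear in $Q$ and the covariance. By the minimax theorem, one such law satisfies the first bound for every $Q$. Taking $Q=cc^T/\|c\|^2$ gives the variance bounds of Theorem \ref{thm:worst}.

These bounds involve only the first and second moments of $X$, which are $n^2+n^2(n^2+1)/2$ real numbers. By Carath\'eodory's theorem the same moments are attained by a law with at most $3n^4$ outcomes. Any law on $M$ outcomes can be sampled with at most $\log_2M+2$ fair bits in expectation \cite{knuth}. \qed

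\subsection{Analysis of arbitrary estimators}

We turn to Theorem \ref{thm:lower}. The idea is to hide a complete set of MUBs for a space of dimension about $k$ inside only $b$ bases of a larger space. The hidden vectors have squared length about $b/k$, and a matrix of low rank must misjudge them by a relative error of about $k^{-1/2}$.

We use the quantum Margulis expander of Gross and Eisert \cite{gross}. There is an absolute constant $\lambda<1$ such that for every odd $d$ there are $d\times d$ unitaries $V_1,\dots,V_8$ with
\begin{equation}\label{eq:exp}
\Big\|\frac18\sum_{g=1}^8V_g^\dagger YV_g\Big\|_F\le\lambda\|Y\|_F\qquad\text{whenever }\Tr Y=0 .
\end{equation}
Put $V_0=I$.

\emph{The bases.} Choose a prime $d$ with $4k<d<8k$, and set
\[
\beta=\lfloor(b-1)/18\rfloor-1,\qquad h=\lceil d/\beta\rceil,\qquad m=hd .
\]
Since $37\le b\le k$, we have $\beta\ge\max(1,b/54)$, $h\le433k/b$ and $m\le Ck^2/b$. Let $w_1,\dots,w_m\in\C^d$ be the vectors of $B_0,\dots,B_{h-1}$, divided by $\sqrt h$. The matrix with these columns has orthonormal rows. Completing it to a unitary gives vectors $f_i\in\C^{m-d}$ such that the $f_i\oplus w_i$ form an orthonormal basis of $\C^m$.

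The unitary $S=\mathrm{diag}(\omega^{x^2})$ maps $B_a$ to $B_{a+1}$. Let $\mathcal{U}$ consist of $S^{hj}$ for $0\le j<\beta$, and one unitary mapping $B_0$ to the standard basis. The vectors $\sqrt h\,Uw_i$, for $U\in\mathcal{U}$, include all $d+1$ mutually unbiased bases. By Eq.~\eqref{eq:mub}, every Hermitian $H$ satisfies
\begin{equation}\label{eq:cover}
\sum_{U\in\mathcal{U}}\sum_{i=1}^m(w_i^\dagger U^\dagger HUw_i)^2\ge\|H\|_F^2/h^2 .
\end{equation}
For each sign, each $0\le g\le8$ and each $U\in\mathcal{U}$, take the orthonormal basis
\[
\{\,f_i\oplus(\pm V_gUw_i)\;:\;1\le i\le m\,\}.
\]
Take also the standard basis of $\C^{m-d}\oplus\C^d$. This makes $18(\beta+1)+1\le b$ bases, and we add arbitrary ones to reach $b$.

\emph{The error of a low rank matrix.} Let $X$ be Hermitian on $\C^m$ with rank at most $2k$, and let $Y$ be its diagonal block on $\C^d$. Let $\Sigma$ be the sum of the squares of the errors $u^\dagger Xu-1$ over all the basis vectors.

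If $\Tr Y<d/2$, the standard basis alone gives $\Sigma\ge d/4$ by the Cauchy--Schwarz inequality.

Suppose instead that $\Tr Y\ge d/2$. Since $\rank Y\le d/2$, we have $\|Y\|_F^2\ge2\Tr(Y)^2/d$. The traceless part $Y_0$ of $Y$ thus satisfies $\|Y_0\|_F^2\ge\Tr(Y)^2/d\ge d/4$. By Eq.~\eqref{eq:exp}, there is $g\ge1$ for which $H=V_g^\dagger YV_g-Y$ has
\[
\|H\|_F^2\ge(1-\lambda)^2d/4 .
\]
Fix $i$ and $U$. Let $\delta_\pm$ be the errors at $f_i\oplus(\pm V_gUw_i)$, and let $\delta'_\pm$ be the errors at $f_i\oplus(\pm Uw_i)$. All terms containing $f_i$ cancel in
\[
\tfrac12(\delta_++\delta_--\delta'_+-\delta'_-)=w_i^\dagger U^\dagger HUw_i .
\]
The square of the left side is at most the sum of the four squared errors. Summing over $i$ and $U$ and using Eq.~\eqref{eq:cover}, we find that in both cases
\[
\Sigma\ge(1-\lambda)^2\,\frac{d}{4h^2}.
\]

For $n\ge m$, take the direct sum of $\lfloor n/m\rfloor\ge n/(2m)$ copies of this construction and complete each basis arbitrarily. Every diagonal block of a matrix of rank at most $2k$ has rank at most $2k$. Hence the left side of Eq.~\eqref{eq:lower} is at least
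\[
\frac1{bn}\cdot\frac{n}{2hd}\cdot\frac{(1-\lambda)^2d}{4h^2}=\frac{(1-\lambda)^2}{8bh^3}\ge\frac{b^2}{Ck^3}.
\]

\emph{Adaptive algorithms.} We use the standard argument that adaptivity does not help under a Gaussian prior \cite{traub}. Fix the random coins of the algorithm, and let $c$ be standard Gaussian. A product $A(c)x$ reveals exactly the real linear functionals $c\mapsto\Tr(A(c)(xy^\dagger+yx^\dagger))$, for $y\in\C^n$. Each query is determined by the earlier answers. By induction on the queries, the conditional law of $c$ given all the answers is Gaussian, and its covariance is the projector onto the orthogonal complement of the revealed functionals.

Since $\Tr A(c)=\sum_ic_i$, its conditional variance is the squared distance from $(1,\dots,1)$ to the span of those functionals. Every vector in the span has the form $(u_i^\dagger Xu_i)_i$, where $X=\sum_{j\le k}(x_jy_j^\dagger+y_jx_j^\dagger)$ has rank at most $2k$. By Eq.~\eqref{eq:lower}, the conditional variance is at least $Nb^2/(Ck^3)$. No output can have a smaller conditional mean squared error. The last claim of the theorem follows from $\E\|c\|^2=N$. \qed

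\section{Application to Dimension Reduction}\label{sec:jl}

The probes define a linear map into $\C^k$, and $u_i^\dagger Xu_i$ is the squared length of the image of $u_i$. We now control all of these lengths at once.

\begin{theorem}\label{thm:jl}
Assume Eq.~\eqref{eq:bessel} and let $0<\epsilon<1$. There is a linear map $M:\C^n\to\C^k$, with
\[
k\le C\,(b/\epsilon)^{2/3}\log^2(2N),
\]
such that $\big|\|Mu_i\|^2-1\big|\le\epsilon$ for every $i$.
\end{theorem}

\begin{proof}
Restricting to the span of the $u_i$, we may assume $n\le N$. Put
\[
z=\ln(4N),\qquad \ell=\Big\lceil\max\big\{4z,\,(4b/\epsilon)^{2/3}z^{1/3}\big\}\Big\rceil,\qquad \tau=\frac{2b}{\ell},\qquad\theta=\frac{\sqrt{\ell z}}{\tau}.
\]
Then $\theta\tau\le\ell/2$ and $\theta\epsilon\ge2z$.

When the remainder $R$ has rank $d$, call $u_i$ heavy if $u_i^\dagger Ru_i>\tau$, and light otherwise. Since $\sum_iu_i^\dagger Ru_i\le bd$, at most $\ell d/2$ vectors are heavy. Perform a round with $r=\lfloor d/2\rfloor+1$ and with $\cL$ spanned by the matrices $u_iu_i^\dagger$ of the heavy vectors. Require Lemma \ref{lem:round}(d) for the pairs $(u_i,\pm\theta)$ with $u_i$ light. The remainder vanishes after at most $\lfloor\log_2n\rfloor+1$ rounds, which gives the stated bound on $k$.

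Fix $i$, and let $\sigma$ be the first index for which $m=u_i^\dagger R_\sigma u_i\le\tau$. The earlier rounds are exact for $u_i$, so
\[
u_i^\dagger Xu_i-1=\sum_{j\ge\sigma}\|T_j^\dagger u_i\|^2-m .
\]
A light vector stays light, because the remainder decreases. Condition on the rounds before $\sigma$ and iterate Lemma \ref{lem:round}(d). Using $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, we obtain
\[
\E\,e^{\pm\theta(u_i^\dagger Xu_i-1)}\le e^{\mp\theta m}(1\mp\theta m/\ell)^{-\ell}\le e^{\theta^2\tau^2/\ell}=e^{z}.
\]
By Markov's inequality, the error exceeds $\epsilon$ in absolute value with probability at most $2e^{z-\theta\epsilon}\le1/(2N)$. So some outcome is accurate for all $i$. Take the rows of $M$ to be the adjoints of its probes.
\end{proof}

For real vectors, stacking the real and imaginary parts of $M$ gives a real map at the cost of a factor of two in $k$.

The exponent in Theorem \ref{thm:jl} cannot be improved. Let $b\ge37$ be an integer and $\epsilon\le b^{-1/2}/C$, and apply Theorem \ref{thm:lower} with $k$ a small constant multiple of $(b/\epsilon)^{2/3}$. This gives $\mathcal{O}((b/\epsilon)^{4/3})$ vectors satisfying Eq.~\eqref{eq:bessel} for which every such linear map needs dimension $\Omega((b/\epsilon)^{2/3})$. Up to a constant, this range of $\epsilon$ is exactly where $(b/\epsilon)^{2/3}$ is smaller than the usual $\epsilon^{-2}$.

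In terms of traces, Theorem \ref{thm:jl} supplies a single fixed set of probes which estimates $\Tr A(c)$ to relative error $\epsilon$ for every entrywise non-negative $c$. Sums of $b$ positive semi-definite matrices with known eigenbases can therefore be handled with $\mathcal{O}((b/\epsilon)^{2/3}\log^2(2bn))$ queries and no random bits.

\end{document}
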